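# Truthful-in-Expectation and Ex-Ante Envy-Free Auctions with Complementarities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study combinatorial auctions with risk-neutral agents, quasilinear utilities and arbitrary nonnegative valuations. We present a randomized mechanism that is exactly truthful in expectation and exactly envy-free ex ante, in markets of every size. It runs in expected polynomial time given explicit bids or demand oracles. With $m$ types of goods in equal supply and bundles of size at most $k$, its expected welfare is within a factor $O(\log(2mk))$ of the linear programming optimum, and it exceeds each supply by at most $k-1$ units. When bundles are arbitrary sets and each good has $s$ copies, it is exactly feasible and the factor is $O(m^{1/(s+1)}\log(2m))$. Thus envy-freeness can be added to the guarantee of Lavi and Swamy at a logarithmic cost. Some loss is unavoidable. Even with one good and $k=2$, an individually rational mechanism without subsidies that has both properties must, in the worst case, lose a constant fraction of the welfare or over-allocate a constant fraction of the supply, in arbitrarily large markets.

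## 1. Introduction

A public agency that sells spectrum faces bidders for whom licenses are complements. It would like to allocate efficiently, to make truthful bidding optimal, and to leave no bidder preferring the terms given to a rival. These goals are well understood one at a time. In this paper we ask how much welfare can be obtained in polynomial time when truthfulness and envy-freeness must both hold exactly.

The VCG mechanism is envy-free for unit-demand agents [Leonard 1983], for superadditive valuations [Pápai 2003], and for additive valuations with a common capacity [Cohen et al. 2010a]. With unequal capacities, exact efficiency is incompatible with the two properties [Cohen et al. 2010a; Feldman and Lai 2012]. Cohen et al. [2010b] characterize the deterministic allocation rules that admit truthful, envy-free payments. For general valuations one can fix packages in advance and run a unit-demand auction, but this loses a factor polynomial in the number of goods. If envy is allowed, much more is possible. Lavi and Swamy [2011] give a truthful-in-expectation $O(m^{1/(s+1)})$-approximation for $m$ goods with $s$ copies each.

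A second line of work keeps envy-freeness and relaxes incentives. For bundles of size at most $k$, Nguyen, Peivandi and Vohra [2016] express any fractional allocation as a lottery over integral allocations that exceed each supply by at most $k-1$. Tang and Subramanian [2016], whose paper is our starting point, support such a lottery with dual prices. Their mechanism is efficient and envy-free up to small perturbations, and it is asymptotically strategy-proof as the number of agents of each of finitely many types grows. Other large-market incentive guarantees appear in [Azevedo and Budish 2019; Nguyen et al. 2025; Echenique et al. 2026]. The difficulty in a finite market is that envy-freeness asks all agents to face one menu, while truthfulness forbids an agent to profit from her influence on it.

We resolve this conflict at a logarithmic cost in welfare (Theorem 2.6). Suppose for now that all supplies equal $s$. Our mechanism is truthful in expectation and envy-free ex ante. For bundles of size at most $k$, it is an $O(\log(2mk))$-approximation with over-allocation $k-1$, and with no over-allocation once $s\ge 2k$. When bundles are arbitrary sets, it is an exactly feasible $O(m^{1/(s+1)}\log(2m))$-approximation. These factors do not depend on the number of agents or on the range of their values. To our knowledge, no subpolynomial factor was known for general valuations under both requirements, even with large supplies. We also prove that a constant loss persists in arbitrarily large markets, for individually rational mechanisms without subsidies (Theorem 3.5). Our notion of envy compares lotteries and expected payments. Unlike Tang and Subramanian, we do not obtain envy-freeness after the lottery is drawn.

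The mechanism, which we call CML (Common Menu of Lotteries), enlarges a menu in many small rounds. In each round a random agent may be called. She keeps her current choice, and prices rise enough that no later addition interests her. Her report can then guide all later rounds without affecting her outcome. The main work is to keep total demand near supply using only the called agents' reports.

Several ingredients have precedents. Gradual consumption of probability recalls Bogomolnaia and Moulin [2001]. Exponential weights on goods appear in the auctions of Bartal et al. [2003] and Krysta and Vöcking [2012]. Our sampling stage uses a symmetry argument like that of Kesselheim et al. [2014] and the sampling lemma of Gärtner and Welzl [2001]. Performing an expensive exact computation with tiny probability is an idea used by Dughmi et al. [2011].

Section 2 describes the mechanism and states the main theorem. Section 3 analyzes its efficiency and its use of supply, and gives the lower bound. Section 4 concludes. The longer proofs are in the appendix.

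## 2. Mechanism Setup

We first outline the mechanism and then treat its steps in turn.

**CML mechanism:**

1. Sample a small set of agents and solve a linear program for them.
2. With probability $1/2$, offer a menu defined by that program. Otherwise, start from its dual prices and run Menu Construction.
3. Average independent runs of steps 1 and 2, with a rare exact correction, and scale the result to satisfy the supply constraints.
4. Express the result as a lottery over integral allocations, and draw one.

### 2.1 Linear Programming Relaxation

There are $n$ agents and $m$ types of goods. Good $j$ has a positive integer supply $s_j$. The available bundles form a public finite set $\mathcal B$ of nonzero vectors in $\mathbb Z_+^m$. The size of $B$ is $\sum_jB_j$, and $\kappa$ is the largest coordinate of any bundle. Agent $i$ has a private valuation $v_i\in\mathbb R_+^{\mathcal B}$, values receiving nothing at zero, and maximizes expected value minus expected payment.

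For a nonnegative vector $z$, write $|z|$ for the sum of its coordinates. A *lottery* is a vector $x_i\in\mathbb R_+^{\mathcal B}$ with $|x_i|\le1$. Let $A$ be the matrix with entries $A_{jB}=B_j/s_j$ and columns $A_B$. The *load* of good $j$ is $(A\sum_ix_i)_j$. Our benchmark is

$$\mathrm{OPT}=\max\Big\{\sum_i v_i\cdot x_i:\ x_i\ge0,\ \ |x_i|\le 1\ \ \forall i,\ \ A\sum_i x_i\le\mathbf 1\Big\},\tag{LP}$$

which is at least the best integral welfare.

Put

$$S=\sum_js_j,\qquad \sigma=\frac{\min_js_j}{\kappa},\qquad L=\log_2\frac{2m\kappa\max_js_j}{\min_js_j},\qquad Y=\{y\in\mathbb R_+^{\mathcal B}:Ay\le\mathbf 1\}.$$

Every $y\in Y$ has $|y|\le S$, because bundles are nonzero. Also, $Y$ contains the vector with weight $\sigma$ on any single bundle.

Replacing each $s_j$ by $\min(s_j,n\kappa)$ preserves the feasible set of (LP) and does not increase $L$. We therefore assume $s_j\le n\kappa$ until the final rounding, which uses the original supplies.

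Valuations are given explicitly or by demand oracles, which return a bundle maximizing value minus price at given item prices, together with its value. Polynomial time means polynomial in $n$, $m$, $\kappa$ and the input length, which for oracles is the bit length of a value.

**Definition 2.1.** A *rule* is a randomized map from reports to pairs $(x_i,\pi_i)$ of lotteries and payments. It is a *mechanism* if the $x_i$ are always integral. Let $(\bar x_i(v),\bar\pi_i(v))$ be the expected pair at reports $v$. The rule is

- *truthful in expectation* if $v_i\cdot\bar x_i(v)-\bar\pi_i(v)\ge v_i\cdot\bar x_i(v_i',v_{-i})-\bar\pi_i(v_i',v_{-i})$ for all $i,v,v_i'$;
- *envy-free ex ante* if $v_i\cdot\bar x_i(v)-\bar\pi_i(v)\ge v_i\cdot\bar x_l(v)-\bar\pi_l(v)$ for all $i,l,v$;
- *admissible* if it has both properties and $0\le\pi_i\le v_i\cdot x_i$ in every run.

Admissibility is preserved by mixing rules with fixed probabilities, and by multiplying all pairs by a fixed number in $(0,1]$.

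### 2.2 Menu Construction

The procedure takes starting prices $p^0\in\mathbb R_+^m$ and integers $c\ge1$ and $\nu\ge\sigma$. At prices $p$, bundle $B$ costs $p\cdot A_B$. Set

$$T_0=cnS,\qquad Q=\nu T_0,\qquad h=c/Q,\qquad J=\lceil\log_2(\nu/\sigma)\rceil,\qquad T=2^JT_0 .$$

Then $Q\ge n$, $h\sigma\le hS\le1$ and $h\sigma T\ge c$. Divide the rounds $1,\dots,T$ into epochs $I_0=\{1,\dots,T_0\}$ and $I_q=\{2^{q-1}T_0+1,\dots,2^qT_0\}$ for $1\le q\le J$.

---

**ALGORITHM 1: Menu Construction**

Start with $p=p^0$, $\omega=\mathbf 1\in\mathbb R^m$, $\Delta_{-1}=0$, and $x_i=0$, $\pi_i=0$, $u_i^0=0$ for all $i$.

For $q=0,\dots,J$, and for each $t\in I_q$ in order:

1. *Drift.* Let $w^t=\omega/|\omega|$. Add $\Delta_{q-1}w^t/|I_q|$ to $p$, and call the result $p^t$.

2. *Offer.* For each agent $i$, solve
$$f_i^t=\max_{y\in Y}\ \big(v_i\cdot y-p^t\cdot Ay-u_i^{t-1}|y|\big).\tag{1}$$
Let $y_i^t$ be a basic optimal solution, taken to be $0$ if $f_i^t=0$, and put $z_i^t=Ay_i^t$. Let $\lambda_i^t\ge0$ be a basic optimal dual solution, so that
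$$|\lambda_i^t|=f_i^t,\qquad v_i(B)-u_i^{t-1}\le(p^t+\lambda_i^t)\cdot A_B\quad\forall B.\tag{2}$$
Ties are broken using only the data of this program.

3. *Update.* For each $i$, set $u_i^t=u_i^{t-1}+hf_i^t$ and
$$(x_i,\pi_i)\leftarrow h\,(y_i^t,\ p^t\cdot z_i^t)+(1-h|y_i^t|)\,(x_i,\pi_i).$$

4. *Call.* Draw $r=r_t$ independently and uniformly from $\{1,\dots,Q\}$. Add $\lambda_r^t$ to $p$, and multiply each $\omega_j$ by $1+z_{rj}^t$. For $r>n$, the quantities $f_r^t,z_r^t,\lambda_r^t$ are zero.

At the end of epoch $q$, set $\Delta_q=\sum_{t\in I_q}f_{r_t}^t$. After round $T$, output all $(x_i,\pi_i)$.

---

The update gives the agent a small chance at a newly offered bundle. If she does not receive one, she falls back on her previous lottery. This is why (1) subtracts her previous utility.

**Theorem 2.2.** *For any fixed $p^0$, Algorithm 1 is admissible. It is truthful and envy-free even for each fixed sequence of calls.*

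*Proof.* See Appendix A. ∎

### 2.3 Starting Prices

Starting from zero prices would introduce a factor $\log n$. A preliminary sample removes it. For a set $R$ of agents and $d\in\mathbb R_+^m$, let

$$W(R,d)=\max\Big\{\sum_{i\in R}v_i\cdot y_i:\ y_i\ge0,\ A\sum_{i\in R}y_i\le d\Big\},\qquad W(R)=W(R,\mathbf 1).$$

This program does not constrain $|y_i|$. For each $R$, fix an optimal solution $(y_i^R)_{i\in R}$ of $W(R)$ by a deterministic algorithm. The dual minimizes $|p|$ over $p\ge0$ subject to $p\cdot A_B\ge v_i(B)$ for all $i\in R$ and all $B$. Let $p(R)$ be its lexicographically least optimal solution.

---

**ALGORITHM 2: Sampling**

Put each agent in $R$ independently with probability $1/(S+1)$. Toss a fair coin.

- *Heads.* Agents in $R$ receive $(0,0)$. Each $i\notin R$, with $y=y_i^{R\cup\{i\}}$, receives
$$\frac1S\big(y,\ W(R)-W(R,\mathbf 1-Ay)\big).\tag{3}$$
- *Tails.* Run Algorithm 1 on all agents, with $p^0=p(R)$, $c=1$ and $\nu=mS$.

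---

**Proposition 2.3.** *Algorithm 2 is admissible. At every profile, its expected welfare is at least $\mathrm{OPT}/8$, and the expected load of each good is at most*
$$\Lambda_0=\lceil\log_2m\rceil+2+12\lceil\log_2(mS/\sigma)\rceil=O(L).$$

*Proof.* See Appendix D, which uses Theorems 3.1 and 3.2. ∎

### 2.4 Lottery Construction

So far the load is controlled only in expectation. Discarding overloaded runs would disturb both incentives and envy. The next result bounds the load in every run while keeping the expected outcome exactly proportional to the original one.

**Proposition 2.4.** *Consider Algorithm 2, or Algorithm 1 with $p^0=0$ and $\nu=n$. Suppose all expected loads are at most an integer $\Lambda$ at every profile. For rational $\delta\in(0,1]$, there is an admissible rule whose loads are always at most $\Lambda+2$ and whose expected pairs are exactly $1/(1+\delta)$ times the original ones. Its expected running time, including any fixed polynomial-time processing of its output, is polynomial, with polynomial dependence on $c$ and the bit length of $\delta$.*

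*Proof.* See Appendix E. ∎

We then apply known decompositions.

**Theorem 2.5.** *Let $x$ be feasible for (LP), given by its nonzero entries.*

*(a) [Nguyen et al. 2016] If bundles have size at most $k$, then $x$ is a convex combination of integral allocations that give each agent at most one bundle and use at most $s_j+k-1$ units of each good $j$.*

*(b) [Lavi and Swamy 2011] If bundles are sets and all supplies equal $s$, then $x/\alpha$ is a convex combination of feasible integral allocations, where $\alpha=O(m^{1/(s+1)})$ depends only on $m$ and $s$.*

*Both combinations can be found in polynomial time.*

In both cases an exact combination is obtained from the corresponding rounding algorithm by the ellipsoid argument of Carr and Vempala [2002].

When agent $i$ has the pair $(x_i,\pi_i)$ and draws $B$, we charge her $v_i(B)\pi_i/(v_i\cdot x_i)$. We charge zero if she draws nothing or if $v_i\cdot x_i=0$. Her expected payment is $\pi_i$, and she never pays more than her realized value.

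### 2.5 Summary of the CML Mechanism

**Theorem 2.6.** *For arbitrary nonnegative valuations, given explicitly or by demand oracles, there are admissible mechanisms running in expected polynomial time with the following guarantees.*

*(a) If bundles have size at most $k$, the expected welfare is at least $\mathrm{OPT}/O(L)$, and each good is over-allocated by at most $k-1$ units. If every $s_j\ge2k$, the same welfare bound holds with no over-allocation.*

*(b) If bundles are sets and all supplies equal $s$, every outcome is feasible and the expected welfare is at least $\mathrm{OPT}/O(m^{1/(s+1)}\log(2m))$.*

*Proof.* Apply Proposition 2.4 with $\delta=1$ to Algorithm 2, and divide all pairs by $\Lambda_0+2$. The resulting rule is admissible, is always feasible for (LP), and has expected welfare at least $\mathrm{OPT}/(16(\Lambda_0+2))$.

For (a), apply Theorem 2.5(a). If every $s_j\ge2k$, first halve all pairs and round with supplies $\lceil s_j/2\rceil$, noting that $\lceil s_j/2\rceil+k-1\le s_j$. For (b), divide all pairs by $\alpha$ and apply Theorem 2.5(b). Rounding preserves expected pairs, so admissibility is preserved. ∎

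For $s\ge\log_2m$, part (b) gives a logarithmic factor with no bound on bundle size. For $s=1$, its exponent $1/2$ cannot be improved by any polynomial-time algorithm unless $\mathrm{NP}\subseteq\mathrm{BPP}$ [Lehmann et al. 2002].

## 3. Analysis

We now give the two estimates behind the mechanism, and then show that some loss is necessary.

### 3.1 Analysis of Efficiency

Let $U=\mathbb E\sum_iu_i^T$. By Appendix A, this is the agents' expected total utility in Algorithm 1. It is at most the expected welfare, since payments are nonnegative.

**Theorem 3.1.** *Algorithm 1 satisfies $\mathrm{OPT}\le|p^0|+(1+3/c)\,U$.*

*Proof.* See Appendix B. ∎

The reason is that a call raises prices by an amount proportional to the called agent's gain in that round. As she is chosen at random, the expected price increase is proportional to the gain of the whole population.

### 3.2 Analysis of Over-allocation

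Call agent $i$ *active* if $v_i(B)>p^0\cdot A_B$ for some $B$.

**Theorem 3.2.** *If $a$ agents are active, the expected load of each good in Algorithm 1 is at most $c\,(\log_2m+2a/\nu+12J)$.*

*Proof.* See Appendix C. ∎

With complementarities, many agents may use a good whose constraint in (1) binds for none of them. The calls alone would not raise its price. The drift does so, at a speed set by the previous epoch. We show that this limits the expected $w$-weighted load to $O(c)$ in each epoch after the first, whatever the scale of the values.

Together the two estimates allow us to trade extra supply for nearly full efficiency.

**Corollary 3.3.** *Let bundles have size at most $k$, and let $0<\varepsilon<1$. There is an admissible mechanism whose expected total utility is at least $(1-\varepsilon)\mathrm{OPT}$ and which always uses at most $O(\varepsilon^{-1}\log(2nmk))\,s_j+k-1$ units of good $j$. Its expected running time is polynomial, with polynomial dependence on $1/\varepsilon$.*

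*Proof.* Run Algorithm 1 with $p^0=0$, $\nu=n$ and $c=\lceil4/\varepsilon\rceil$. Here $1/k\le\sigma\le n$, so Theorem 3.2 bounds the expected loads by an integer $\Lambda=O(c\log(2nmk))$. Apply Proposition 2.4 with $\delta=1/c$, and then Theorem 2.5(a) with supplies $(\Lambda+2)s_j$. By Theorem 3.1, the utility is at least $\mathrm{OPT}/((1+3/c)(1+1/c))\ge(1-\varepsilon)\mathrm{OPT}$. ∎

For this guarantee on utility, with $\varepsilon$ fixed, the factor $\log n$ is necessary even if envy is allowed. A truthful single-item auction without subsidies can guarantee the agents only an $O(1/\log n)$ fraction of the optimal welfare [Hartline and Roughgarden 2008], and an auction that uses $\beta$ copies of the item can be scaled down by $1/\beta$. Ezra et al. [2024] obtain logarithmic utility guarantees for several multi-parameter classes without requiring envy-freeness.

### 3.3 Limits in Large Markets

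With over-allocation $k-1$, either property alone is compatible with welfare $\mathrm{OPT}$. One decomposes an optimal solution of (LP) and charges either dual prices or fractional VCG payments. Requiring both imposes a constraint that does not weaken as the market grows. Note that envy-freeness gives agents with the same valuation the same expected utility.

**Lemma 3.4.** *Consider a rule that is truthful in expectation and envy-free ex ante. Suppose a group of agents share a valuation $v$, and all of them change to a valuation $v'\ge v$ while the other reports stay fixed. Then their common expected utility does not decrease.*

*Proof.* See Appendix F. ∎

Competitive prices violate this conclusion. A large group that begins to want second units drives up the price of its first units. The next theorem makes this conflict quantitative.

**Theorem 3.5.** *Let $M\ge1$ be an integer and $\varepsilon,\delta\ge0$. Consider $5M$ agents, one good with supply $s=6M$, and bundles of one or two units. Suppose a rule is truthful in expectation, is envy-free ex ante, and satisfies $0\le\bar\pi_i\le v_i\cdot\bar x_i$. If at every profile its expected welfare is at least $(1-\varepsilon)\mathrm{OPT}$ and it allocates at most $(1+\delta)s$ units in expectation, then*
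$$129\,\varepsilon+72\,\delta\ge1 .$$

*Proof.* See Appendix F. ∎

No computational assumption is used. In particular, full efficiency requires $s/72$ extra units in this market, whereas one extra unit suffices if either property is dropped.

## 4. Conclusion and Future Improvements

Exact truthfulness in expectation and exact ex-ante envy-freeness can be achieved together under arbitrary complementarities. With equal supplies, the cost beyond that of rounding is logarithmic in the number of goods and the bundle size. For individually rational mechanisms without subsidies, the cost does not vanish in large markets.

Our bounds on welfare do not match, and we do not know whether the logarithmic factor can be replaced by a constant. We also do not know whether a comparable guarantee is possible when every realized outcome must be envy-free.

## References

- E. Azevedo and E. Budish. 2019. Strategy-proofness in the large. *Review of Economic Studies* 86.
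- Y. Bartal, R. Gonen, and N. Nisan. 2003. Incentive compatible multi unit combinatorial auctions. In *TARK*.
- A. Bogomolnaia and H. Moulin. 2001. A new solution to the random assignment problem. *Journal of Economic Theory* 100.
- R. Carr and S. Vempala. 2002. Randomized metarounding. *Random Structures & Algorithms* 20.
- E. Cohen, M. Feldman, A. Fiat, H. Kaplan, and S. Olonetsky. 2010a. Truth and envy in capacitated allocation games. arXiv:1003.5326.
- E. Cohen, M. Feldman, A. Fiat, H. Kaplan, and S. Olonetsky. 2010b. On the interplay between incentive compatibility and envy freeness. arXiv:1003.5328.
- S. Dughmi, T. Roughgarden, and Q. Yan. 2011. From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions. In *STOC*.
- F. Echenique, A. Erlanson, and A. Vakarova. 2026. Fairness and incentives in combinatorial assignment. arXiv:2611.31557.
- T. Ezra, D. Schoepflin, and A. Shaulker. 2024. Optimal mechanisms for consumer surplus maximization. arXiv:2402.16972.
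- M. Feldman and J. Lai. 2012. Mechanisms and impossibilities for truthful, envy-free allocations. In *SAGT*.
- B. Gärtner and E. Welzl. 2001. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete & Computational Geometry* 25.
- M. Grötschel, L. Lovász, and A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.
- J. Hartline and T. Roughgarden. 2008. Optimal mechanism design and money burning. In *STOC*.
- T. Kesselheim, K. Radke, A. Tönnis, and B. Vöcking. 2014. Primal beats dual on online packing LPs in the random-order model. In *STOC*.
- P. Krysta and B. Vöcking. 2012. Online mechanism design (randomized rounding on the fly). In *ICALP*.
- R. Lavi and C. Swamy. 2011. Truthful and near-optimal mechanism design via linear programming. *Journal of the ACM* 58.
- D. Lehmann, L. O'Callaghan, and Y. Shoham. 2002. Truth revelation in approximately efficient combinatorial auctions. *Journal of the ACM* 49.
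- H. Leonard. 1983. Elicitation of honest preferences for the assignment of individuals to positions. *Journal of Political Economy* 91.
- T. Nguyen, A. Peivandi, and R. Vohra. 2016. Assignment problems with complementarities. *Journal of Economic Theory* 165.
- T. Nguyen, A. Teytelboym, and S. Vardi. 2025. Efficiency, envy, and incentives in combinatorial assignment. arXiv:2509.13198.
- S. Pápai. 2003. Groves sealed bid auctions of heterogeneous objects with fair prices. *Social Choice and Welfare* 20.
- D. Tang and V. Subramanian. 2016. Approximately envy-free spectrum allocation with complementarities. arXiv:1606.01457.

# APPENDIX

In Algorithm 1, both $p^t$ and $u_i^t$ are nondecreasing in $t$. Hence $f_i^t$ is nonnegative and nonincreasing in $t$. Everything computed in steps 1–3 of round $t$ is determined by the reports and $r_1,\dots,r_{t-1}$, and so is independent of $r_t$. We use these facts throughout.

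## A. Proof of Theorem 2.2

Fix the calls. Define menus by $\mathcal M_0=\{(0,0)\}$ and

$$\mathcal M_t=\big\{h\,(y,\ p^t\cdot Ay)+(1-h|y|)(x,\pi):\ y\in Y,\ (x,\pi)\in\mathcal M_{t-1}\big\}.$$

Since $h|y|\le hS\le1$, each entry is a lottery with a nonnegative payment. Taking $y=0$ shows that $\mathcal M_{t-1}\subseteq\mathcal M_t$.

We claim that after round $t$, agent $i$ holds an entry of $\mathcal M_t$ that maximizes $v_i\cdot x-\pi$, and that the maximum is $u_i^t$. This is clear for $t=0$. Since $1-h|y|\ge0$, induction shows that the maximum over $\mathcal M_t$ is

$$\max_{y\in Y}\big[h(v_i\cdot y-p^t\cdot Ay)+(1-h|y|)u_i^{t-1}\big]=u_i^{t-1}+hf_i^t .$$

The update attains this value, which proves the claim.

Thus every agent ends with a best entry of the same menu $\mathcal M_T$, which gives envy-freeness. This menu contains $(0,0)$, so $0\le\pi_i\le v_i\cdot x_i$.

For truthfulness, fix the other reports. Let $\tau$ be the first round with $r_\tau=i$, or $T$ if there is none. The prices $p^1,\dots,p^\tau$ depend only on the reports of agents called before round $\tau$. Hence $\mathcal M_\tau$ does not depend on $i$'s report.

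Whatever she reports, for $t>\tau$ we have $p^t\ge p^\tau+\lambda_i^\tau$ and $u_i^{t-1}\ge u_i^{\tau-1}$. By (2), $f_i^t=0$, so $y_i^t=0$ and her pair does not change. Every report therefore gives her an entry of $\mathcal M_\tau$, and by the claim the truthful report gives her a best one. ∎

## B. Proof of Theorem 3.1

The calls in epoch $q$ increase $|p|$ by $\Delta_q$ in total. The drift in the following epoch, if there is one, adds the same amount. Also,

$$\mathbb E\sum_tf_{r_t}^t=\frac1Q\,\mathbb E\sum_{t,i}f_i^t=\frac{U}{hQ}=\frac Uc .$$

Therefore $\mathbb E|p^T|\le|p^0|+2U/c$.

Let $g_i=\max\{0,\max_B(v_i(B)-p^T\cdot A_B)\}$. For every $x$ feasible for (LP),

$$\sum_iv_i\cdot x_i\le\sum_ig_i|x_i|+p^T\cdot A\sum_ix_i\le\sum_ig_i+|p^T| .\tag{4}$$

We have $f_i^t\ge\sigma(g_i-u_i^{t-1})$ for all $t$. This is trivial if $g_i=0$. Otherwise, put weight $\sigma$ on a bundle attaining $g_i$ in (1), and use $p^t\le p^T$. It follows that

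$$g_i-u_i^t\le(1-h\sigma)(g_i-u_i^{t-1}).$$

Since $h\sigma\le1$ and $h\sigma T\ge c$, we obtain $u_i^T\ge(1-e^{-c})g_i$, and hence $g_i\le(1+1/c)u_i^T$. Substituting in (4) and taking expectations proves the theorem. ∎

## C. Proof of Theorem 3.2

Each update adds $hy_i^t$ to $x_i$ and scales down the earlier terms. So the expected load of good $j$ is at most

$$h\,\mathbb E\sum_{t,i}z_{ij}^t=c\,\mathbb E\sum_tz_{r_tj}^t .$$

For $z\in[0,1]$ we have $z\le\log_2(1+z)$. The call in round $t$ multiplies $|\omega|$ by $1+w^t\cdot z_{r_t}^t$. Thus the final weights satisfy

$$\sum_tz_{r_tj}^t\le\log_2\omega_j\le\log_2|\omega|\le\log_2m+\frac1{\ln2}\sum_tw^t\cdot z_{r_t}^t .$$

Consequently the expected load is at most

$$c\Big(\log_2m+\frac1{\ln2}\sum_{q=0}^J\mathbb E D_q\Big),\qquad\text{where}\quad D_q=\frac1Q\sum_i\sum_{t\in I_q}w^t\cdot z_i^t .\tag{5}$$

We always have $w^t\cdot z_i^t\le1$, and inactive agents have $z_i^t=0$. Hence $D_0\le aT_0/Q=a/\nu$. Since $1/\ln2<2$ and $8/\ln2<12$, the theorem follows from (5) and the next lemma.

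**Lemma C.1.** *$\mathbb ED_q\le8$ for every $q\ge1$.*

*Proof.* Write $\Delta=\Delta_{q-1}$ and $\ell=|I_{q-1}|$, and let $\tau$ be the last round of $I_{q-1}$. Define $\phi(f,\theta)=\min(1,f/\theta)$ for $\theta>0$. Let $\phi(f,0)$ be $1$ if $f>0$ and $0$ otherwise. Put

$$\psi_t(\theta)=\frac\ell Q\sum_i\phi(f_i^t,\theta).$$

This is nonincreasing in both $t$ and $\theta$. As a function of $\theta$, it is continuous on $[0,\infty)$, is at most $\ell$, and tends to zero.

*Step 1: $D_q\le2\psi_\tau(\Delta)$.* For $t\in I_q$, we have $p^t\ge p^{t-1}+\Delta w^t/|I_q|$. Using $y_i^t$ as a feasible solution of (1) in round $t-1$ gives

$$f_i^{t-1}\ge f_i^t+\frac{\Delta}{|I_q|}\,w^t\cdot z_i^t .$$

Summing over $I_q$ yields $\Delta\sum_{t\in I_q}w^t\cdot z_i^t\le|I_q|f_i^\tau$. Moreover, each term $w^t\cdot z_i^t$ is at most one, and all of them vanish if $f_i^\tau=0$. Hence

$$\sum_{t\in I_q}w^t\cdot z_i^t\le|I_q|\,\phi(f_i^\tau,\Delta).$$

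Sum over $i$ and use $|I_q|\le2\ell$.

*Step 2: $\Pr[\psi_\tau(\Delta)>K]\le2e^{-K/2}$ for all $K>0$.* We may assume $K<\ell$. For $t\in I_{q-1}$, define $\xi_t\in[0,1]$ as follows. If $\psi_t(0)>K$, let $\theta_t>0$ be the largest solution of $\psi_t(\theta_t)=K$, and set $\xi_t=\phi(f_{r_t}^t,\theta_t)$. Otherwise set $\xi_t=1$.

The case that applies and the number $\theta_t$ are determined before $r_t$ is drawn. In both cases,

$$\mathbb E[\xi_t\mid r_1,\dots,r_{t-1}]\ge K/\ell .$$

Since $2^{-\xi}\le1-\xi/2$ on $[0,1]$, successive conditioning gives

$$\mathbb E\,2^{-\sum_t\xi_t}\le\Big(1-\frac K{2\ell}\Big)^\ell\le e^{-K/2}.$$

By Markov's inequality, $\Pr[\sum_t\xi_t\le1]\le2e^{-K/2}$.

Now suppose $\psi_\tau(\Delta)>K$. Then $\psi_t(\Delta)>K$ for every $t\in I_{q-1}$. So each $\theta_t$ is defined and exceeds $\Delta$, and

$$\sum_t\xi_t\le\frac{\sum_tf_{r_t}^t}{\min_t\theta_t}=\frac{\Delta}{\min_t\theta_t}\le1 .$$

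This proves Step 2. Integrating over $K$ gives $\mathbb E\psi_\tau(\Delta)\le4$, and Step 1 completes the proof. ∎

## D. Proof of Proposition 2.3

*Admissibility.* Fix $R$ and the coin.

On heads, consider the menu of all pairs (3) with $y\in Y$. Its entries are lotteries with nonnegative payments, and it contains $(0,0)$. For $i\notin R$,

$$W(R\cup\{i\})=\max_{y\in Y}\big[v_i\cdot y+W(R,\mathbf 1-Ay)\big],$$

and $y_i^{R\cup\{i\}}$ attains the maximum. So she receives a best entry of a menu that she cannot affect. For $i\in R$ we have $v_i\cdot y+W(R,\mathbf 1-Ay)\le W(R)$, because $y$ can be added to her share. So $(0,0)$ is a best entry for her, and she receives it whatever she reports.

On tails, agents outside $R$ do not affect $p^0$, so Theorem 2.2 gives truthfulness for them. An agent in $R$ is inactive at $p(R)$ under every report, and so always receives $(0,0)$. Envy-freeness and the payment bounds hold for any starting prices.

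*A sampling identity.* For $i\in R'$, the probability that $R=R'\setminus\{i\}$ is $S$ times the probability that $R=R'$. Hence, for every function $F$,

$$\mathbb E\sum_{i\notin R}F(i,R\cup\{i\})=S\cdot\mathbb E\sum_{i\in R}F(i,R).\tag{6}$$

Taking $F(i,R)=Ay_i^R/S$ shows that the expected loads on heads are at most one. Taking $F(i,R)=v_i\cdot y_i^R/S$ shows that the expected welfare on heads is $\mathbb EW(R)$.

*Welfare.* By duality, $|p(R)|=W(R)$. Theorem 3.1 gives $\mathrm{OPT}\le\mathbb EW(R)+4U'$, where $U'$ is the expected total utility on tails. The expected welfare of Algorithm 2 is at least $(\mathbb EW(R)+U')/2\ge\mathrm{OPT}/8$.

*Load.* We claim that for each $R$, at most $m$ agents $i\in R$ have $p(R\setminus\{i\})\ne p(R)$. For $i\in R$, let

$$C_i=\{p\ge0:\ p\cdot A_B\ge v_i(B)\ \ \forall B\}.$$

Let $C_0$ consist of the $p\ge0$ for which $(|p|,p_1,\dots,p_m)$ is lexicographically smaller than the corresponding vector for $p(R)$. These sets are convex and have no common point. By Helly's theorem, some subfamily of at most $m+1$ of them has no common point. It includes $C_0$, since $p(R)$ lies in all the others. Removing an agent outside this subfamily leaves $p(R)$ unchanged, which proves the claim.

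An agent who is active at $p(R)$ lies outside $R$ and has $p(R\cup\{i\})\ne p(R)$. By (6) and the claim, the expected number of active agents is at most $mS=\nu$. Theorem 3.2 now bounds the expected loads on tails by $\Lambda_0$. Finally, $\log_2(mS/\sigma)\le2L$, so $\Lambda_0=O(L)$. ∎

## E. Proof of Proposition 2.4

*One run takes polynomial time.* We have $S\le nm\kappa$ and $T\le2Q/\sigma\le2\kappa Q$, so the number of rounds is polynomial. The duals of (1) and of $W(R)$ have $m$ variables and are separated by demand queries. The ellipsoid method therefore finds the required solutions in polynomial time [Grötschel et al. 1988].

Bit lengths also remain polynomial. Each $y_i^t$ is a vertex of the fixed polytope $Y$, so it has at most $m$ nonzero entries and polynomial bit length. Hence $\omega$ and $w^t$ have polynomial bit length. Each $\lambda_i^t$ is obtained by applying the inverse of a basis matrix of $(A\ \ I)$ to objective coefficients of (1). So a common denominator for the stored numbers gains only a fixed polynomial number of bits per round. Their magnitudes are controlled by $f_i^t\le S\max_Bv_i(B)$.

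A run uses polynomially many uniform draws from ranges of polynomial size. All runs and their probabilities can therefore be listed in time $2^P$, for some polynomial $P$.

*The new rule.* Let $X$ denote the vector of all pairs produced by a run. Its loads lie in $[0,n\kappa]$. Take $K=b(n\kappa)^2$ independent runs $X^1,\dots,X^K$, where the integer $b$ is chosen below, and let $\hat X$ be their average.

Round every load in every run up to an integer. Let $\mathcal G$ be the event that, for every good, the average rounded load is at most $\Lambda+2$. Each rounded load has mean at most $\Lambda+1$, so Hoeffding's inequality gives $\Pr[\mathcal G^c]\le me^{-2b}$. Put $\gamma=2^{-b}$. For $b\ge\ln(mn\kappa/\delta)$,

$$\Pr[\mathcal G^c]\le\frac{\gamma\delta}{n\kappa}.\tag{7}$$

With probability $1-\gamma$, output $\hat X\mathbf 1_{\mathcal G}/(1+\delta)$. With probability $\gamma$, compute

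$$Z=\mathbb E[\hat X\mathbf 1_{\mathcal G}]+\gamma^{-1}\,\mathbb E[\hat X\mathbf 1_{\mathcal G^c}]$$

exactly, and output $Z/(1+\delta)$. The expected output is exactly $\mathbb EX/(1+\delta)$.

The first output consists of lotteries and has loads at most $\Lambda+2$. By (7), $Z$ gives each agent total weight at most $1+\delta$ and has loads at most $\Lambda+1$, so the second output also has these properties. Both outputs are nonnegative combinations of runs, and hence satisfy $0\le\pi_i\le v_i\cdot x_i$. The rule is therefore admissible.

*The cost of computing $Z$.* By symmetry, $\mathbb E[\hat X\mathbf 1_{\mathcal G}]=\mathbb E[X^1\mathbf 1_{\mathcal G}]$, and likewise for $\mathcal G^c$. The sum of the rounded load vectors of $X^2,\dots,X^K$ takes at most $(Kn\kappa+1)^m$ values. We find its distribution by repeated convolution and then sum over the possible $X^1$.

This computation, followed by any fixed polynomial-time processing of $Z$, takes time $2^{O(P+m\log(2bn\kappa))}$. For a sufficiently large polynomial $b$, that is at most $2^b=1/\gamma$. The expected running time is thus polynomial. ∎

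## F. Proofs of Lemma 3.4 and Theorem 3.5

*Proof of Lemma 3.4.* We use induction on the size of the group $I$, for all $v\le v'$ and all reports of the other agents. If $|I|=1$, the agent with valuation $v'$ could still report $v$, so truthfulness gives the result.

Let $|I|>1$. Put $d=v'-v\ge0$ and $v^\theta=v+\theta d$. Let $V(\theta)$ be the common utility when all members of $I$ have valuation $v^\theta$.

Fix $\theta\in[0,1)$ and $i\in I$. For $t\in[\theta,1]$, consider the profile in which $i$ has $v^t$ and the rest of $I$ have $v^\theta$. Let $H(t)$ be her utility there, and let $\rho(t)=d\cdot\bar x_i\in[0,\|d\|_\infty]$. Then $H(\theta)=V(\theta)$.

Truthfulness gives $H(t)\ge H(t')+(t-t')\rho(t')$ for all $t,t'$. Hence $\rho$ and $H$ are nondecreasing. Letting $t'\downarrow\theta$ shows that, for $t>\theta$,

$$H(t)\ge V(\theta)+(t-\theta)\rho(\theta+).$$

The other members of $I$ do not envy $i$, so their utility in this profile is at least $H(t)-(t-\theta)\rho(t)$. Now raise their valuations to $v^t$. By the induction hypothesis, their utility does not decrease. Therefore

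$$V(t)\ge V(\theta)-(t-\theta)\big(\rho(t)-\rho(\theta+)\big).\tag{8}$$

Fix $\eta>0$, and consider the set of $\theta\in[0,1]$ with $V(\theta)\ge V(0)-\eta\theta$. It contains $0$. It also contains its supremum, because (8) implies $V(t)\ge V(\theta)-(t-\theta)\|d\|_\infty$ whenever $t>\theta$. If the supremum $\theta$ were less than $1$, then (8) would put slightly larger points in the set, since $\rho(t)\to\rho(\theta+)$ as $t\downarrow\theta$. Thus $V(1)\ge V(0)-\eta$. Let $\eta\downarrow0$. ∎

*Proof of Theorem 3.5.* Write a valuation as its values for one and for two units. Consider two profiles.

| Group | Number of agents | First profile | Second profile |
|---|---|---|---|
| High | $3M$ | $(4,4)$ | $(4,8)$ |
| Middle | $M$ | $(3,6)$ | $(3,6)$ |
| Low | $M$ | $(1,1)$ | $(1,1)$ |

In the first profile, $6M$ units give every agent her maximum value, so $\mathrm{OPT}=19M$. The high and middle groups contribute at most $18M$. Hence some low agent receives expected value $\theta\ge1-19\varepsilon$, and she pays at most $\theta$. A high agent values that lottery at $4\theta$. By envy-freeness, the high agents have utility at least $3\theta\ge3-57\varepsilon$.

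By Lemma 3.4, the high agents also have utility at least $3-57\varepsilon$ in the second profile. There a middle agent values any lottery at most $2$ less than a high agent does. By envy-freeness, each middle agent has utility at least $1-57\varepsilon$. Her payment is nonnegative, so she receives at least $(1-57\varepsilon)/3$ units in expectation.

In the second profile $\mathrm{OPT}=24M$. A unit given to a middle agent yields value $3$, and any other unit yields at most $4$. Thus

$$24M(1-\varepsilon)\le24M(1+\delta)-\frac{M(1-57\varepsilon)}3 ,$$

which rearranges to $129\varepsilon+72\delta\ge1$. ∎
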